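# How short a proof? On Fragmentation and Commitment in Expanding-Frontier Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Dividing an experimental budget among isolated searches makes each search shallower, but protects against a bad start. Anonymous (2026) establishes this commitment–fragmentation tradeoff through a bound on discovery in the $K$-bridge world and a crossover result for a completion-time surrogate. We give a simpler, self-contained proof of both, with the same hypotheses and constants. First-passage times replace the construction of exposure chains, and one degree count replaces the case analysis of neighbourhoods. A single comparison shows that the optimal number of searches diverges and grows linearly in the budget, with an explicit constant.

## 1 Introduction

In expanding-frontier discovery, a new hypothesis becomes testable only after one of its neighbours has been resolved. A distant target therefore takes many tests to reach, which favours one long search. However, a search may start from a poor commitment, which favours several independent ones.

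Anonymous (2026), called *the source* below, makes this tradeoff its main theoretical result. Its Proposition 3.1 bounds the success of fragmented search. Its Proposition 3.3, refined in its Proposition B.26, gives the crossover from pooled to distributed search. The fragmentation proof passes through three lemmas and a corollary, with a further proposition to handle a second success criterion. The growth of the optimal state count is proved by two separate arguments. We know of no other proof of these statements (related work is in App. A).

**Contributions.** We prove these statements in full, using one short lemma and no external results beyond elementary probability.

1. **Combinatorially**, we order the prerequisite tests by asking which hypothesis at or above each level is the first to be tested $m$ times. No path to the target has to be reconstructed.
2. **Geometrically**, we obtain both constants in the fragmentation bound from the degree of a Johnson graph.
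3. **Quantitatively**, we bound the optimal state count by comparison with one explicit allocation, without optimising a hazard rate.

## 2 Expanding-Frontier Discovery

We recall the source's model in the case needed here.

**World and hypothesis graph.** Fix $K\ge3$ and a set $\mathcal V$ of $n\ge 2K$ variables. It consists of bridge variables $v_1,\dots,v_K$, partners $v'_1,\dots,v'_K$, and $n-2K$ noise variables. A *hypothesis* is a subset of $\mathcal V$ of size between $2$ and $K$. Two hypotheses are *neighbours* if they differ by one addition, deletion or replacement. The *seeds* are the pairs $s_k=\{v_k,v_k'\}$, and the *target* is $H^\star=\{v_1,\dots,v_K\}$.

The *bridge count* $\rho(h)=|h\cap H^\star|$ differs by at most one between neighbours. It equals $1$ on seeds and equals $K$ only at $H^\star$.

**Observations and beliefs.** A test of $h$ returns an independent $\mathcal N(\mu_h,\sigma^2)$ observation, where $\sigma>0$. A search, or *state*, has independent Gaussian priors on the $\mu_h$, with means $\mu_0(h)$ and variances $\sigma^2/\kappa(h)$, where $\kappa(h)>0$. After $r$ observations of $h$ with sum $y$, its posterior probability that $\mu_h$ exceeds the truth threshold $\tau$ is

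$$
b(h)=\Phi\!\left(\frac{\kappa(h)\mu_0(h)+y-(\kappa(h)+r)\tau}{\sigma\sqrt{\kappa(h)+r}}\right), \tag{1}
$$

where $\Phi$ is the standard normal distribution function. The prior may be drawn at random before the search.

**Resolution and frontier expansion.** Fix an integer $m\ge1$ and thresholds $0<\eta_-<\frac12<\eta_+<1$. A hypothesis with at least $m$ observations is *accepted* when $b(h)\ge\eta_+$ and *rejected* when $b(h)\le\eta_-$. Either event, correct or not, makes it *resolved* from then on. Each state also starts with a nonempty set of seeds, which count as resolved without tests.

The *candidates* of a state are its resolved hypotheses and their neighbours. At each step the state tests one candidate. Under *uniform selection*, this candidate is uniformly distributed given the past.

**Budget and objective.** A budget of $B$ tests is divided among $M\le B$ isolated states, whose integer budgets $B_1,\dots,B_M$ differ by at most one. Let $J_{\rm iso}(B,M)$ be the probability that some state succeeds. Let $J_{\rm single}(B)$ be the success probability of one state with all seeds and the whole budget.

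Under the *cumulative* criterion, a state succeeds if it ever accepts $H^\star$. Under the *final-posterior* criterion, $H^\star$ must meet the acceptance condition after the state's last test.

## 3 Theoretical Analysis

We state the cost of splitting (Sec. 3.1) and then its benefit (Sec. 3.2). Complete proofs are in App. B.

### 3.1 Graph constraints: first passage and degree

Put

$$
q=(K-1)m,\qquad N_k=1+k(n+1-k).
$$

Thus $N_3=3n-5$, and $1/N_K$ is the source's constant $\bar p$.

**Proposition 3.1** (Fragmentation; Prop. 3.1 of the source)**.** *The following hold under either success criterion.*

*(i) Under any selection rule, a state needs at least $q$ tests to succeed, so $J_{\rm iso}(B,M)=0$ if $\lceil B/M\rceil<q$. Under uniform selection, $J_{\rm single}(B)>0$ for every $B\ge q$.*

*(ii) Under uniform selection, a state with budget $t$ succeeds with probability at most*

$$
F^+(t)=\binom tq\,N_3^{-(K-2)(m-1)}\,N_K^{-m}.
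$$

*Hence $J_{\rm iso}(B,M)\le M F^+(\lceil B/M\rceil)$.*

A successful state must test some hypothesis $m$ times, then another $m$ times, and so on through $K-1$ blocks ending at $H^\star$. The bound depends on the order of these blocks, and not on whether successive hypotheses are adjacent. This is why first-passage times suffice.

### 3.2 Commitment and the budget-dependent crossover

In the source's completion-time surrogate, each state is independently *favourable* with probability $\alpha\in(0,1)$. Each test of a favourable state independently yields an advance with probability $p\in(0,1)$, and the state succeeds after $Q\ge1$ advances. Unfavourable states never succeed.

Let $J(B,M)$ be the probability that some state succeeds, and let $M^\star(B)$ be any maximiser over $1\le M\le B$. Write $F_{Q,p}(t)=\Pr\{\mathrm{Bin}(t,p)\ge Q\}$.

**Proposition 3.2** (Crossover; Props. 3.3 and B.26 of the source)**.** *We have $J(B,M)=1-\prod_{i=1}^M[1-\alpha F_{Q,p}(B_i)]$, and the following hold.*

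*(i) If $\lceil B/M\rceil<Q\le B$, then $J(B,M)=0<J(B,1)$.*

*(ii) For fixed $M\ge2$ and $B\to\infty$,*

$$
J(B,M)\uparrow1-(1-\alpha)^M>\alpha\ge J(B,1).
$$

*Thus $M$ states eventually outperform one.*

*(iii) For every $B\ge Q$,*

$$
\frac{\log(1-\alpha p^Q)}{\log(1-\alpha)}\left\lfloor \frac BQ\right\rfloor\le M^\star(B)\le B.
$$

*In particular, $M^\star(B)\to\infty$ and $M^\star(B)=\Theta(B)$.*

For (iii), giving each state about $Q$ tests already makes failure exponentially unlikely in $B$. An optimal allocation must do at least as well, yet all its states are unfavourable with probability $(1-\alpha)^{M^\star}$.

## 4 Discussion

The upper bound in Proposition 3.1 uses the observation model only through the requirement that resolving a non-seed takes $m$ tests. It therefore holds for any noise distribution and any decision rule with that requirement. The degree count also applies at intermediate levels, where it improves the bound (Remark B.2).

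**Limitations.** As in the source, the crossover concerns the surrogate and is not asserted for Gaussian bridge search. The source's other two main-text propositions, the allocation identity and the diversity gain, follow directly from independence and Jensen's inequality. We neither use nor simplify them.

## A Related Work

**Level methods.** Following the highest level reached so far is the idea behind the fitness-level method for randomised search (Wegener, 2001), which also yields tail bounds (Witt, 2013). We borrow this viewpoint, counting a level as reached once a hypothesis at or above it has received $m$ tests.

**Johnson graphs.** The Johnson graph joins two $k$-subsets of a $d$-set when they differ by one exchange. Its degree $k(d-k)$ is classical (see, e.g., Rispoli, 2008). The padding by a dummy element in Lemma B.1 is the usual bijection behind Pascal's rule.

**Restarts and budget allocation.** Luby et al. (1993) and Cantú-Paz and Goldberg (2003) compare one long or large run with many smaller ones. Dong and Shigida (2026) rank solvers by log failure probability per unit cost, the quantity that the source optimises to obtain linear growth. Our proof needs only one allocation for which this rate is nonzero.

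**Distinction.** The model and the results are due to Anonymous (2026), apart from the explicit constant in Proposition 3.2(iii) and the refinement in Remark B.2. We keep the source's bridge count, its union bound over sets of test times, and its path witnessing positive success probability. We also keep its direct proof of Proposition 3.2(i)–(ii) and its idea of comparing with a split into linearly many states. The table shows what is removed.

| Task | Source | This paper |
|---|---|---|
| Order the prerequisite tests | Define exposing parents, iterate backwards, prove termination and distinctness, and bound the chain length (Lemmas B.3, B.4) | Take the first hypothesis at or above each level to receive $m$ tests |
| Count the candidates | Count three kinds of edit, then treat sizes $2$, $K-1$ and $K$ separately (Lemma B.5, Cor. B.6) | Count one kind of exchange |
| Cover both success criteria | Transfer the bounds and give a second positivity argument (Prop. B.28(i)–(ii)) | Use one argument for both |
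| Show $M^\star\to\infty$ and $M^\star=\Theta(B)$ | Compare limiting success probabilities; separately, maximise the hazard rate and choose a cutoff beyond which it is halved (Props. 3.3, B.26) | Use inequality (3) |

## B Formal Analysis and Proofs

### B.1 Candidate Counts

**Lemma B.1** (One degree count)**.** *Let $3\le k\le K$. A state that has resolved a hypothesis of size $k-1$ or $k$ has at least $N_k$ candidates.*

*Proof.* Add a dummy variable $*$ to every hypothesis of size $k-1$. The hypotheses of sizes $k-1$ and $k$ then become exactly the $k$-subsets of $\mathcal V\cup\{*\}$. Exchanging one of the $k$ elements of such a subset for one of the $n+1-k$ others gives a neighbour, and different exchanges give different neighbours. Together with the resolved hypothesis itself, these are $N_k$ candidates. □

### B.2 Proofs for Section 3

*Proof of Proposition 3.1.* We may condition on the priors, since all the claims are preserved by averaging.

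*Depth.* Under either criterion, a successful state tests $H^\star$ at least $m$ times. For $2\le j\le K$, we can therefore define

$$
h_j=\text{the first hypothesis with }\rho\ge j\text{ to receive its }m\text{-th test}.
$$

In particular, $h_K=H^\star$.

Let $j\ge3$. Just before its first test, $h_j$ is an unresolved candidate, so it has a resolved neighbour $g$. Since $\rho(g)\ge j-1\ge2$, this neighbour is not a seed and has already received $m$ tests. By its definition, so has $h_{j-1}$. The sequence of tested hypotheses thus contains the subsequence

$$
\underbrace{h_2,\dots,h_2}_{m},\ \dots,\ \underbrace{h_{K-1},\dots,h_{K-1}}_{m},\ \underbrace{H^\star,\dots,H^\star}_{m}. \tag{2}
$$

Its length is $q$. As every $B_i\le\lceil B/M\rceil$, this proves the first sentence of (i).

*Competition.* Assume uniform selection. A seed has size $2$ and is resolved from the start. By Lemma B.1, any given hypothesis is therefore selected with probability at most $1/N_3$, conditionally on the past. If $H^\star$ is a candidate, then some hypothesis of size $K-1$ or $K$ is resolved. Hence $H^\star$ is always selected with conditional probability at most $1/N_K$.

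Fix $q$ of the $t$ steps and divide them, in order, into $K-1$ blocks of $m$. For a subsequence of the form (2) to occupy these steps, $(K-2)(m-1)$ of them must repeat the first selection of their block, and the last $m$ must select $H^\star$. Each required selection is determined by the past. By successive conditioning, the probability is at most

$$
N_3^{-(K-2)(m-1)}N_K^{-m}.
$$

Summing over the $\binom tq$ choices of steps gives $F^+(t)$. Since $F^+$ is non-decreasing, summing over the $M$ states completes (ii).

*Attainability.* Let $B\ge q$. Consider the run that tests $s_1$ exactly $B-q$ times and then, for $j=2,\dots,K$ in turn, tests $\{v_1,\dots,v_j\}$ exactly $m$ times and accepts it at the last of these tests. Each of these hypotheses is a neighbour of the preceding one, starting from $s_1$. Every prescribed selection is thus a candidate and has positive conditional probability.

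By (1), each prescribed acceptance occurs whenever the $m$-th Gaussian observation is large enough, which also has positive conditional probability. So the run has positive probability. It accepts $H^\star$ at step $B$, and therefore succeeds under both criteria. □

*Proof of Proposition 3.2.* A state with budget $t$ fails with probability $S(t)=1-\alpha F_{Q,p}(t)$, and independence gives the product formula. The function $S$ equals $1$ for $t<Q$, equals $1-\alpha p^Q$ at $t=Q$, and decreases to $1-\alpha$. This gives (i). It also gives (ii), because for fixed $M$ the sorted local budgets are non-decreasing in $B$ and tend to infinity.

For (iii), a split into $\lfloor B/Q\rfloor$ states gives each at least $Q$ tests. Hence

$$
(1-\alpha)^{M^\star}\le 1-J(B,M^\star)\le 1-J\bigl(B,\lfloor B/Q\rfloor\bigr)\le(1-\alpha p^Q)^{\lfloor B/Q\rfloor}. \tag{3}
$$

Take logarithms and divide by $\log(1-\alpha)<0$. The bound $M^\star\le B$ holds by definition. □

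**Remark B.2** (A sharper constant)**.** For $j\ge3$, any tested hypothesis with $\rho\ge j$ has a resolved neighbour $g$ with $|g|\ge j-1$. Lemma B.1 with $k=\max\{|g|,j\}$ then gives at least $N_k$ candidates. Moreover $N_k\ge N_j$, because $N_{\ell+1}-N_\ell=n-2\ell>0$ for $\ell<K$. If the condition $\rho(h_j)\ge j$ is kept in the union bound, each repetition of $h_j$ therefore costs a factor of at most $1/N_j$. So $F^+(t)$ can be replaced by

$$
\binom tq\Bigl(N_3\prod_{j=3}^{K-1}N_j\Bigr)^{-(m-1)}N_K^{-m},
$$

which is strictly smaller when $K\ge5$, $m\ge2$ and $t\ge q$.
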